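\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\ma}{\mathcal A}
\newcommand{\ml}{\mathcal L}
\newcommand{\mf}{\mathcal F}
\newcommand{\kt}{\mathrm{KT}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Bot}{\mathrm{Bot}}
\newcommand{\one}{\mathbf 1}

\title{Optimal Tests for Social Choice at a Prescribed Level of Significance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks: ``\emph{At a prescribed level of significance, when is there an optimal test of whether an alternative is the winner?}'' Xia (2020) characterized the hypotheses for which uniformly most powerful (UMP) non-winner tests exist at all levels. Under Mallows' model with $n\ge3$ votes, we prove that the same condition is necessary at each single level in an explicit interval. The interval is best possible, and its ends approach $0$ and $1$ exponentially fast in $n$. Under Condorcet's model we find the exact set of levels for every alternative hypothesis and every $n\ge2$. We also completely determine when a UMP winner test exists under Mallows' model, for every number of alternatives, number of votes, dispersion and level. This classification disproves an earlier existence claim for dispersions close to one.
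\end{abstract}

\section{INTRODUCTION}

Seven members of a hiring panel rank four finalists. The chair regards the rankings as noisy observations of a true order, and wants to test at the $5\%$ level whether finalist $a$ is the best. Many tests have this level. Is one of them at least as powerful as all the others, whatever the true order is?

Such a test is called \emph{uniformly most powerful} (UMP). \citet{Xia20} began the study of UMP tests in social choice, under Mallows' model and Condorcet's model. In a \emph{non-winner test} the null hypothesis $H_0$ is ``$a$ wins'', and in a \emph{winner test} this is the alternative hypothesis $H_1$. The main characterization of \citet[Theorems 2 and 7]{Xia20} states that, with $n\ge2$ votes, UMP non-winner tests exist \emph{for all} levels $0<\alpha<1$ if and only if all parameters in $H_1$ place the same set of alternatives above $a$.

When this condition fails, the theorem rules out only \emph{some} level, and the level used in its proof is exponentially small in $n$. It therefore does not answer the chair's question. Less is known about the winner test under Mallows' model with $H_0=$ ``$a$ does not win''. There the existing results concern a single vote and very small or very large dispersion.

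\paragraph{Our Contributions.}
We characterize existence one level at a time. Table~\ref{tab:main} compares our results with the earlier ones. There are $m$ alternatives, and $\varphi$ is the dispersion.

\begin{table}[h]
\centering\small
\begin{tabular}{|p{3.1cm}|p{5.5cm}|p{6.2cm}|}
\hline
Problem & \citet{Xia20} & This paper\\
\hline
Mallows, non-winner & The $H_1$ with UMP tests at all levels & The same condition is necessary at each level of an optimal interval; exact levels for $H_1=\overline{H_0}$ (Thm.~\ref{thm:non})\\
\hline
Condorcet, non-winner & The $H_1$ with UMP tests at all levels & Exact levels for every $H_1$ (Thm.~\ref{thm:con})\\
\hline
Mallows, winner, $H_0=\overline{H_1}$ & For $n=1$, $m\ge4$: some level fails if $\varphi<1/m$; all levels are claimed to work if $\varphi$ is near $1$ & Exact levels for all $m,n,\varphi$; the claim for $\varphi$ near $1$ is false (Thm.~\ref{thm:win})\\
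\hline
Mallows, winner, symmetric $H_0$ & All levels work for $H_0=$ ``$a$ is last'' & Exact levels for every other symmetric $H_0$ when $n\ge4$ (Thm.~\ref{thm:sym})\\
\hline
\end{tabular}
\caption{Existence of UMP tests.\label{tab:main}}
\end{table}

\paragraph{Significance of results.}
Consider ``$a$ wins'' against its complement under Mallows' model, in either direction, with $m,n\ge3$. Our results show that UMP tests exist only at the levels reached by tests that check whether the voters unanimously rank $a$ first, or unanimously rank $a$ last. At every other level, maximizing power against one parameter costs power against another. For winner tests there are exactly three sizes with additional levels: $(m,n)=(3,1)$, $(4,1)$ and $(3,2)$.

\paragraph{Proof techniques.}
A UMP non-winner test must be a threshold function of several overlapping sums, and we show that this confines its thresholds to the ends of their ranges. Winner tests are harder, because the least favorable distribution is unknown and may depend on $\alpha$. We show that it is supported on the null rankings in which $a$ is highest. We then construct profiles on which no such distribution is compatible with symmetry among the other alternatives. These constructions compare only integer exponents, so they work for every $\varphi$.

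\paragraph{Related Work and Discussions.}
The closest work is \citet{Xia20}, from which we take the problems and three ideas. Lemma~\ref{lem:couple} puts the exchange argument of Lemmas 5 and 8 of that paper in coupling form. Lemma~\ref{lem:crit} is essentially its Theorems 1 and 6, and its Theorem 2 compares two of the resulting threshold tests at one level. Its Lemma 10 averages a winner test over relabelings. Least favorable distributions and invariance are classical tools \citep{LR}.

Other work on testing with rank data addresses different questions. \citet{BFSZ} study identity testing for Mallows' model, including a UMP unbiased test for the dispersion. \citet{HF} verify the observed winner in exponential families. We know of no earlier level-by-level characterization for the problems in Table~\ref{tab:main}.

\section{PRELIMINARIES}

The set of alternatives is $\ma=\{a,1,\dots,M\}$, where $M=m-1$. We call $1,\dots,M$ the \emph{rivals}. We assume $m\ge3$ throughout, since for $m=2$ both hypotheses are simple. Rankings are listed from best to worst, and $\ml(\ma)$ is the set of all rankings. The \emph{layer} $L_j$ consists of the rankings with exactly $j$ rivals above $a$.

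A profile $P$ is a list of $n$ votes, of which $P(b\succ c)$ prefer $b$ to $c$. For a rival $b$ and a set $B$ of rivals, put $x_b=P(b\succ a)$ and $x_B=\sum_{b\in B}x_b$. Every vector in $\{0,\dots,n\}^M$ occurs as $(x_1,\dots,x_M)$: let vote $i$ place above $a$ the rivals with $x_b\ge i$. Let $\Top$ be the set of profiles in which all $x_b=0$, and $\Bot$ the set in which all $x_b=n$.

\paragraph{Statistical Models for Rank Data.}
Fix $0<\varphi<1$, and put
\[
z_k=1+\varphi+\dots+\varphi^{k-1},\qquad t=\varphi^{-2}>1 .
\]
Given a parameter $h$, the votes are i.i.d.\ with $\pi_h(V)\propto\varphi^{\kt(V,h)}$, where $\kt(V,h)$ counts the pairs on which $V$ and $h$ disagree. We also write $\pi_h$ for the law of the profile, and $E_h$ for its expectation. In \emph{Mallows' model} \citep{Mallows}, votes and parameters are rankings. In \emph{Condorcet's model}, in the form used by \citet{Xia20}, they are arbitrary tournaments on $\ma$.

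We use two standard facts about Mallows' model.
\begin{itemize}
\item[(F1)] The $i$-th alternative of $h$ is first in a vote with probability $\varphi^{i-1}/z_m$, and last with probability $\varphi^{m-i}/z_m$.
\item[(F2)] The restriction of a vote to a block of consecutive alternatives of $h$ follows Mallows' model on that block.
\end{itemize}
For (F1), putting that alternative first or last creates $i-1$ or $m-i$ disagreements, whatever the order of the others. For (F2), permuting the block within the positions it occupies does not change the number of disagreements that involve other alternatives.

\paragraph{Statistical Hypothesis Testing.}
A test $f$ maps each profile to a probability of rejecting $H_0$. Its \emph{size} is $\max_{h\in H_0}E_hf$. Let $0<\alpha<1$. A test of size at most $\alpha$ is \emph{most powerful} at level $\alpha$ against $h_1$ if it maximizes $E_{h_1}f$ among such tests. It is a \emph{level-$\alpha$ UMP test} if this holds for every $h_1\in H_1$. Hypotheses are always nonempty and disjoint.

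The following form of the Neyman--Pearson lemma is complementary slackness for a finite linear program; compare \citet[Sections 3.6 and 3.8]{LR}.

\begin{lem}\label{lem:np}
A test $f$ of size at most $\alpha$ is most powerful against $h_1$ if and only if there are numbers $\lambda_h\ge0$ $(h\in H_0)$, not all zero, with the following properties. First, $E_hf=\alpha$ whenever $\lambda_h>0$. Second, $f=1$ where $\sum_h\lambda_h\pi_h<\pi_{h_1}$, and $f=0$ where $\sum_h\lambda_h\pi_h>\pi_{h_1}$.
\end{lem}

\section{TEST SETUP AND BASIC LEMMAS}

\begin{dfn}
A parameter says that \emph{$a$ wins} if it prefers $a$ to every rival. The set of these parameters is $H_0$ in a \emph{non-winner test}, and $H_1$ in a \emph{winner test}.

In a non-winner test, let $B(h)$ be the set of rivals that $h\in H_1$ prefers to $a$. Let $h^*\in H_0$ be obtained from $h$ by moving $a$ above these rivals. Put
\[
\mf=\{B(h):h\in H_1\},\qquad U=\bigcup_{B\in\mf}B,\qquad D=U\setminus\bigcup_{B\in\mf,\ B\ne U}B .
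\]
We call $\mf$ an \emph{adjacent pair} if $\mf=\{B,B\cup\{c\}\}$ with $c\notin B$.
\end{dfn}

In this notation, Xia's condition is $|\mf|=1$. Our first lemma compares neighboring parameters.

\begin{lem}\label{lem:couple}
Under Mallows' model, let $b$ be immediately above $c$ in $h$, and let $h'$ be $h$ with $b,c$ exchanged. There is a coupling of $V\sim\pi_h$ and $V'\sim\pi_{h'}$ whose support consists exactly of all pairs $(V,V)$ and all pairs $(V,V^{bc})$ with $b\succ_Vc$. Here $V^{bc}$ is $V$ with $b,c$ exchanged.
\end{lem}
\begin{proof}
Let $b\succ_Vc$ and $w=\pi_h(V)$. Then $\pi_{h'}(V)=\varphi w$. By relabeling, $\pi_{h'}(V^{bc})=w$ and $\pi_h(V^{bc})=\varphi w$. Give mass $\varphi w$ to each of $(V,V)$ and $(V^{bc},V^{bc})$, and mass $(1-\varphi)w$ to $(V,V^{bc})$.
\end{proof}

\begin{lem}\label{lem:crit}
Consider a non-winner test in either model. For each $h\notin H_0$, the law of $x_{B(h)}$ is stochastically largest over $H_0$ at $h^*$. A test $f$ is a level-$\alpha$ UMP test if and only if
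\begin{itemize}
\item[(i)] its size is at most $\alpha$, and $E_{h^*}f=\alpha$ for all $h\in H_1$; and
\item[(ii)] for each $B\in\mf$ there is an integer $0\le k_B\le n|B|$ such that $f=1$ where $x_B>k_B$ and $f=0$ where $x_B<k_B$.
\end{itemize}
In particular, if $|\mf|=1$ then a UMP test exists at every level.
\end{lem}
\begin{proof}
Let $B=B(h)$. In Condorcet's model, $x_B$ has the same law throughout $H_0$. In Mallows' model, suppose that a null ranking has a rival $c\notin B$ immediately above some $b\in B$. By Lemma~\ref{lem:couple}, applied to each vote, exchanging them makes $x_B$ stochastically no smaller. Repeating this brings $B$ directly below $a$. All null rankings of that form give $x_B$ the same law, and $h^*$ is one of them.

The ratio $\pi_h/\pi_{h^*}=\varphi^{n|B|}t^{x_B}$ increases strictly with $x_B$. So the level-$\alpha$ likelihood ratio test of $h^*$ against $h$ is a nondecreasing function of $x_B$. It depends on $h$ only through $B$, and it has size $\alpha$ on $H_0$. Hence a test of size at most $\alpha$ is most powerful for $H_0$ against $h$ exactly when it is most powerful for $h^*$ against $h$. The Neyman--Pearson lemma now gives (i) and (ii).
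\end{proof}

The next lemma shows how restrictive (ii) is. Define
\[
\mathcal E^-=\{x_{U\setminus D}=n|U\setminus D|,\ x_D\ge n|D|-1\},\qquad
\mathcal E^+=\{x_{U\setminus D}=0,\ x_D\le1\}.
\]

\begin{lem}\label{lem:struct}
Let $n\ge2$ and $|\mf|\ge2$. If $f$ satisfies (ii), then one of the following holds.
\begin{itemize}
\item[(A)] $f=0$ outside $\mathcal E^-$.
\item[(B)] $f=1$ outside $\mathcal E^+$.
\item[(C)] $n=2$, $\mf=\{B,B\cup\{c\}\}$, $0<k_B<2|B|$, and $k_{B\cup\{c\}}=k_B+1$.
\end{itemize}
\end{lem}
\begin{proof}
Put $\bar k_B=n|B|-k_B$. We claim that for distinct $B,C\in\mf$ with $\bar k_B>0$ and $k_C>0$,
\begin{equation}\label{eq:pair}
k_B-k_C\ge n|B\setminus C|-1,\qquad\text{equivalently}\qquad \bar k_C-\bar k_B\ge n|C\setminus B|-1 .
\end{equation}
If not, the number $s=\max(0,k_B+1-n|B\setminus C|)$ satisfies $s\le n|B\cap C|$ and $s<k_C$. Take a profile with $x_b=n$ on $B\setminus C$, $x_b=0$ outside $B$, and $x_{B\cap C}=s$. It has $x_B>k_B$ and $x_C<k_C$, which contradicts (ii).

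Suppose that all $k_B$ and $\bar k_B$ are positive. Adding \eqref{eq:pair} for $(B,C)$ and $(C,B)$ gives $n|B\triangle C|\le2$. So $n=2$, and any two members of $\mf$ differ in one element. By parity there are only two members, and \eqref{eq:pair} then gives (C).

Suppose next that $\bar k_C=0$ for some $C$, and let $\bar k_B>0$. For each such $C$, \eqref{eq:pair} forces $\bar k_B=1$ and $C\subset B$. Any other member $B'$ with $\bar k_{B'}>0$ likewise has $\bar k_{B'}=1$. Then $k_{B'}>0$, and \eqref{eq:pair} gives $B'\subseteq B$. Therefore $B=U$. We have shown that $\bar k_B=0$ for every member $B\ne U$, and that $\bar k_U\le1$ if $U\in\mf$. This implies (A).

If $k_C=0$ for some $C$, the same argument with $k$ and $\bar k$ interchanged gives (B).
\end{proof}

\section{UMP TESTS FOR MALLOWS}

\noindent{\bf Non-Winner Tests for Mallows.}
Put
\[
\delta_-=\Big(\frac{\varphi^2}{z_3}\Big)^{n}\Big(1+\frac{n}{\varphi z_2}\Big),\qquad
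\delta_+=1-\frac1{z_3^n}\Big(1+\frac{n\varphi^2}{z_2}\Big),\qquad
\alpha_-=\Big(\frac{\varphi^{M}}{z_m}\Big)^n,\qquad
\alpha_+=1-\frac1{z_m^{n}} .
\]
The numbers $\delta_-$ and $1-\delta_+$ do not depend on $m$, and they decay exponentially in $n$.

\begin{thm}[\bf Non-winner tests for Mallows at a prescribed level]\label{thm:non}
Let $H_0=L_0$.
\begin{itemize}
\item[(a)] Let $n\ge3$, and fix any $\alpha\in(\delta_-,\delta_+)$. A level-$\alpha$ UMP test against $H_1$ exists if and only if $|\mf|=1$. This also holds for $n=2$ when $\mf$ is not an adjacent pair.
\item[(b)] For every $n\ge3$, no level can be added to this interval. The hypothesis $H_1=\{[1,a,2,\dots,M],\ [1,2,a,3,\dots,M]\}$ has $|\mf|=2$ and admits a UMP test at every $\alpha\notin(\delta_-,\delta_+)$.
\item[(c)] For every $n\ge1$ and every $H_1$, a UMP test exists if $\alpha\le\alpha_-$ or $\alpha\ge\alpha_+$. These are the only such levels when $H_1=\ml(\ma)\setminus L_0$. They are also the only such levels when $n\ge2$ and $U\setminus D$ contains every rival.
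\end{itemize}
\end{thm}
\begin{proof}
For distinct rivals $b,c$, let
\[
G^-=\{x_b=n,\ x_c\ge n-1\},\qquad G^+=\{x_b=0,\ x_c\le1\},\qquad h_0=[a,b,c,\dots].
\]
The probability of $G^-$ is $\xi^n+n\xi^{n-1}(\zeta-\xi)$. Here $\xi$ is the probability that a vote has both $b,c$ above $a$, and $\zeta$ is the probability that it has $b$ above $a$. This expression is nondecreasing in each variable on $0\le\xi\le\zeta$. By Lemma~\ref{lem:crit}, (F1) and (F2), both variables are maximized over $H_0$ at $h_0$, where $\xi=\varphi^2/z_3$ and $\zeta=\varphi/z_2$.

The same expression gives the probability of $G^+$, with ``below'' in place of ``above''. Now both variables are minimized at $h_0$, where $\xi=1/z_3$ and $\zeta=1/z_2$. Hence
\begin{equation}\label{eq:G}
\max_{h\in H_0}\pi_h(G^-)=\pi_{h_0}(G^-)=\delta_-,\qquad
\min_{h\in H_0}\pi_h(G^+)=\pi_{h_0}(G^+)=1-\delta_+ .
\end{equation}

(a) Sufficiency is in Lemma~\ref{lem:crit}. Let $|\mf|\ge2$ and let $f$ be UMP. We can choose $b\in U\setminus D$ and $c\in U\setminus\{b\}$, and then $\mathcal E^\pm\subseteq G^\pm$. By Lemma~\ref{lem:struct}, either $f\le\one[G^-]$ or $1-f\le\one[G^+]$. By \eqref{eq:G}, $\alpha\le\delta_-$ or $\alpha\ge\delta_+$.

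(b) Take $(b,c)=(1,2)$ and $h_0=[a,1,\dots,M]$. Both members of $H_1$ have $h^*=h_0$. For $0\le\gamma\le1$, the tests
\[
\gamma\one[x_1=x_2=n]\qquad\text{and}\qquad(1-\gamma)\one[x_1=x_2=n]+\gamma\one[G^-]
\]
satisfy (ii), with $k_{\{1\}}=n$ and $k_{\{1,2\}}\in\{2n,2n-1\}$. Their sizes are attained at $h_0$ and cover $(0,\delta_-]$. In the same way, the tests
\[
1-\gamma\one[x_1=x_2=0]\qquad\text{and}\qquad1-(1-\gamma)\one[x_1=x_2=0]-\gamma\one[G^+]
\]
satisfy (ii), attain their sizes at $h_0$, and cover $[\delta_+,1)$. Apply Lemma~\ref{lem:crit}.

(c) By (F1), $\pi_h(\Bot)=\alpha_-$ and $\pi_h(\Top)=1-\alpha_+$ for all $h\in H_0$. So the tests $\gamma\one[\Bot]$ and $1-\gamma\one[\Top]$ satisfy (i) and (ii), and they cover the stated levels.

For the converse it suffices to show that a UMP test is $0$ outside $\Bot$ or is $1$ outside $\Top$. If $U\setminus D$ contains every rival, then $D=\emptyset$, so $|\mf|\ge2$ and $\mf$ is not an adjacent pair. For $n\ge2$, Lemma~\ref{lem:struct} applies with $\mathcal E^-=\Bot$ and $\mathcal E^+=\Top$. This covers $H_1=\ml(\ma)\setminus L_0$, for which $\mf$ contains all singletons. For this $H_1$ and $n=1$, the thresholds $k_{\{b\}}\in\{0,1\}$ are all equal. Indeed, if $k_{\{b\}}=1$ and $k_{\{c\}}=0$, a vote with $c\succ a\succ b$ violates (ii). The same conclusion follows.
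\end{proof}

Theorem 2 of \citet{Xia20} follows from (a), except for adjacent pairs with $n=2$. In that case take $h\in H_1$ with $B(h)=B$. The level $\pi_{h^*}(x_B=2|B|)$ forces $f=\one[x_B=2|B|]$, which violates (ii) for $B\cup\{c\}$.

\begin{ex}\label{ex:panel}
For the hiring panel, let $m=4$, $n=7$ and $\varphi=1/2$. Then $\delta_-\approx1.3\cdot10^{-5}$ and $\delta_+\approx0.957$. At the $5\%$ level, a UMP non-winner test exists only if $H_1$ specifies exactly which finalists are better than $a$.
\end{ex}

\noindent{\bf Winner Tests for Mallows.}
Now $H_1=L_0$. A \emph{relabeling} $\rho$ is a permutation of the rivals, applied to all votes at once. We consider null hypotheses that are \emph{symmetric}, meaning invariant under relabelings. These are the sets $H_0=\bigcup_{j\in J}L_j$ with $\emptyset\ne J\subseteq\{1,\dots,M\}$. Put
\[
\ell=\min J,\qquad \beta_-=\Big(\frac{\varphi^{\ell}}{z_m}\Big)^n,\qquad \beta_+=1-\Big(\frac{\varphi^{M-\ell}}{z_m}\Big)^n .
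\]
The hypothesis ``$a$ does not win'' has $\ell=1$.

\begin{thm}[\bf Characterization of UMP winner tests for Mallows]\label{thm:win}
Let $m\ge3$, $n\ge1$ and $0<\varphi<1$. A level-$\alpha$ UMP test for $H_0=\ml(\ma)\setminus L_0$ against $H_1=L_0$ exists if and only if
\[
\alpha\le(\varphi/z_m)^n,\qquad\text{or}\qquad\alpha\ge1-(\varphi^{m-2}/z_m)^n,
\]
or one of the following holds.
\begin{itemize}
\item[(a)] $(m,n)=(3,1)$.
\item[(b)] $(m,n)=(4,1)$ and $\alpha=\dfrac{1+\varphi^2+\varphi^3}{(1+\varphi^2)z_3}$.
\item[(c)] $(m,n)=(3,2)$, and $\alpha=\eta$ or $\alpha=1-\eta-(1-\gamma)\dfrac{1+\varphi^6}{(z_2z_3)^2}$, where $\eta=\dfrac{2\varphi}{z_3}-\dfrac{3\varphi^2}{z_3^2}$.

Here $\gamma=0$ if $\varphi^2+\varphi^6<1$, $\gamma=1$ if $\varphi^2+\varphi^6>1$, and $\gamma\in[0,1]$ is arbitrary if $\varphi^2+\varphi^6=1$.
\end{itemize}
\end{thm}

For $H_0=L_M$, a UMP test exists at every level \citep[Theorem 3]{Xia20}. With four or more votes, this is the only symmetric null hypothesis that has a UMP test at any intermediate level.

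\begin{thm}[\bf Symmetric null hypotheses]\label{thm:sym}
Let $n\ge4$, and let $H_0\ne L_M$ be symmetric. A level-$\alpha$ UMP test against $H_1=L_0$ exists if and only if $\alpha\le\beta_-$ or $\alpha\ge\beta_+$.
\end{thm}

Both proofs start from the same reduction. For a ranking $\tau$ of the rivals, let $\tau_1$ be its first element, $T_\tau$ the set of its first $\ell$ elements, and $\iota_\tau=\kt(\tau,\id)$, where $\id=[1,\dots,M]$. Put
\[
e_\tau(V)=\#\{b\in T_\tau:b\succ_Va\}+\#\{\text{rivals }b<c:\ c\succ_\tau b\text{ and }c\succ_Vb\},\qquad e_\tau(P)=\sum_{V\in P}e_\tau(V).
\]

\begin{dfn}
A \emph{mixture ratio} is a function $R(P)=\sum_\tau\mu_\tau t^{e_\tau(P)}$ with weights $\mu_\tau\ge0$, not all zero. Its \emph{support} is $\{\tau:\mu_\tau>0\}$. It \emph{certifies} a test $f$ if $f=1$ where $R<1$ and $f=0$ where $R>1$. A test is \emph{symmetric} if $f(\rho P)=f(P)$ for all relabelings $\rho$.
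\end{dfn}

\begin{lem}\label{lem:cert}
A level-$\alpha$ UMP winner test exists if and only if some symmetric test $f$ is certified by a mixture ratio and has $E_hf=\alpha$ for $h\in L_\ell$. Moreover, let $P'$ arise from $P$ by exchanging $a$, in one vote, with a rival ranked below it. Then every such $f$ satisfies
\begin{equation}\label{eq:mono}
f(P')>0\ \Longrightarrow\ f(P)=1 .
\end{equation}
\end{lem}
\begin{proof}
Let $h_1=[a,1,\dots,M]$, and let $\Inv(V)$ be the set of pairs on which $V$ disagrees with $h_1$. We have $\kt(V,h)-\kt(V,h_1)=|\Inv(h)|-2|\Inv(h)\cap\Inv(V)|$. So the functions $\sum_h\lambda_h\pi_h/\pi_{h_1}$ from Lemma~\ref{lem:np} are
\[
R(P)=\sum_{h\in H_0}\lambda_h\varphi^{n|\Inv(h)|}\;t^{\sum_{V\in P}|\Inv(h)\cap\Inv(V)|}.
\]
The mixture ratios are exactly those for which $\lambda$ is supported on $L_\ell$. For now allow any nonzero $\lambda\ge0$. Let $f$ be symmetric, equal to $1$ where $R<1$ and to $0$ where $R>1$, with $E_hf=\alpha$ for some $h$.

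\emph{Step 1: $f$ satisfies \eqref{eq:mono}.} Let $b^*$ be the first alternative of some $h$ with $\lambda_h>0$. It is a rival, and $\{a,b^*\}\in\Inv(h)$. Let $b$ be the rival exchanged with $a$. By symmetry we may relabel $P$ and $P'$ together. If $a,b$ are adjacent in the vote, or if $b^*=M$, relabel so that $b=b^*$. Otherwise relabel so that $b=M$ and some rival between $a$ and $b$ is $b^*$. In each case the exchange removes no inversion and creates the inversion $\{a,b^*\}$. So $f(P')>0$ gives $R(P)<R(P')\le1$, and hence $f(P)=1$.

\emph{Step 2: the rejection probability decreases strictly along the layers.} By symmetry, $E_hf$ has a common value $s_j$ on $L_j$. By \eqref{eq:mono}, an exchange that lowers $a$ never increases $f$. Lemma~\ref{lem:couple}, applied independently to each vote, gives $s_j\ge s_{j+1}$.

Suppose that equality holds. By the description of the support in that lemma, $f$ is unchanged when $a$ is exchanged with a particular rival in any one vote. By symmetry this holds for every rival. These exchanges generate all permutations of each vote, so $f\equiv\alpha$. This contradicts \eqref{eq:mono}. Hence $s_j>s_{j+1}$.

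\emph{Step 3.} If a UMP test exists, all its relabelings are UMP, and so is their average $f$. Lemma~\ref{lem:np} supplies $\lambda$. By Step 2, the size of $f$ is attained only on $L_\ell$, so $\lambda$ is supported there. Conversely, a test as in the statement has size $\alpha$ by Step 2, and it is most powerful against $h_1$ by Lemma~\ref{lem:np}. It is UMP because every member of $L_0$ is a relabeling of $h_1$.
\end{proof}

If $R$ certifies a symmetric test, then for all $P$ and $\rho$,
\begin{equation}\label{eq:orbit}
R(P)<1\ \Longrightarrow\ R(\rho P)\le1 ,
\end{equation}
because $f(\rho P)=f(P)=1$. Our main task is to find profiles that violate \eqref{eq:orbit}.

\begin{lem}\label{lem:mid}
A UMP winner test exists if $\alpha\le\beta_-$ or $\alpha\ge\beta_+$. Suppose instead that $\beta_-<\alpha<\beta_+$, and let $f$ be as in Lemma~\ref{lem:cert}, certified by $R$. Then:
\begin{itemize}
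\item[(a)] $f>0$ somewhere outside $\Top$, and $f<1$ somewhere outside $\Bot$;
\item[(b)] $\min R<1<\max R$;
\item[(c)] if $n\ge2$ and $\ell<M$, the support of $R$ contains some $\tau\ne\id$.
\end{itemize}
\end{lem}
\begin{proof}
For $h\in L_\ell$, (F1) gives $\pi_h(\Top)=\beta_-$ and $\pi_h(\Bot)=1-\beta_+$. Let $B=\{1,\dots,\ell\}$, so that $e_\id=x_B$. The tests $\gamma\one[\Top]$ and $1-\gamma\one[\Bot]$ are certified by $t^{x_B}$ and $t^{x_B-n\ell}$, respectively. This proves existence, and the two probabilities also give (a).

(b) All exponents $e_\tau$ are minimized by $n$ copies of $[a,1,\dots,M]$, and maximized by $n$ copies of $[M,\dots,1,a]$. Fix $\tau$ in the support. Relabel the first profile in (a) so that some vote has $\tau_1\succ a$. Then $\min R<R(P)\le1$. Relabel the second so that some vote has $a\succ\tau_1$. Then $1\le R(P)<\max R$.

(c) Otherwise $R=\mu t^{x_B}$. Let $i$ be the largest integer with $\mu t^i<1$. By (b), $0\le i<n\ell$ and $\mu t^{n\ell}>1$. Take a profile with $x_1=n$, $x_{\ell+1}=0$ and $x_2+\dots+x_\ell=\min(i,n\ell-n)$. Then $x_B=\min(i+n,n\ell)$, so $R>1$ because $n\ge2$. Exchanging the labels $1$ and $\ell+1$ gives $x_B\le i$, so $R<1$. This violates \eqref{eq:orbit}.
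\end{proof}

For $0\le k\le n-1$ and $0\le j\le M$, let $Q_{k,j}$ be the profile consisting of
\[
\text{one vote }[1,\dots,j,a,j+1,\dots,M],\qquad k\text{ votes }[M,\dots,1,a],\qquad n-1-k\text{ votes }[a,M,\dots,1].
\]
Let $Q'_{k,j}$ be its relabeling by $b\mapsto M+1-b$. Then
\begin{equation}\label{eq:Q}
\begin{aligned}
e_\tau(Q_{k,j})&=k\ell+(n-1)\iota_\tau+|T_\tau\cap\{1,\dots,j\}|,\\
e_\tau(Q'_{k,j})&=k\ell+\iota_\tau+|T_\tau\cap\{M-j+1,\dots,M\}|.
\end{aligned}
\end{equation}
A single vote needs a different construction, which gives the next lemma. Its proof and the proof of Theorem~\ref{thm:sym} are in the appendix.

\begin{lem}\label{lem:one}
Let $n=\ell=1$, and let $R$ be a mixture ratio.
\begin{itemize}
\item[(a)] If $M\ge3$ and $1\le j\le M-1$, then $R$ is not constant on $L_j$.
\item[(b)] If $M\ge4$ and $1\le j\le M-2$, it is impossible that $R\le1$ on $L_j$ and $R\ge1$ on $L_{j+1}$.
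\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:win}]
By Lemma~\ref{lem:mid} we may assume $\beta_-<\alpha<\beta_+$. In the proofs of necessity, $f$ and $R$ are as in that lemma. Let $\sigma=[2,1,3,\dots,M]$. A mixture ratio with weights $u$ on $\id$, $v$ on $\sigma$, and $0$ elsewhere has the form
\begin{equation}\label{eq:r}
R(P)=r\big(x_1,\ x_2+P(2\succ1)\big),\qquad\text{where}\quad r(i,e)=ut^i+vt^e .
\end{equation}

\emph{One vote: existence.} Use \eqref{eq:r} with $u/v=t+1$, scaled so that $r(1,0)=r(0,2)=1$. Then $R<1$ if $a$ is above both $1$ and $2$, $R=1$ if $a$ is between them, and $R>1$ if $a$ is below both.

For $M=2$, this certifies $\one[L_0]+\gamma\one[L_1]$ for every $\gamma$, which gives (a). For $M=3$, it certifies $\one[L_0\cup L_1]$. By (F1), the rejection probability of this test at $[1,a,2,3]$ is
\[
\frac{\varphi}{z_4}+\frac{1+\varphi^3+\varphi^4}{z_3z_4}=\frac{1+\varphi^2+\varphi^3}{(1+\varphi^2)z_3},
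\]
which gives (b).

\emph{One vote: necessity.} Let $M\ge3$. By symmetry, $f$ has a constant value $f_j$ on $L_j$. By \eqref{eq:mono}, $f_{j+1}>0$ implies $f_j=1$. So Lemma~\ref{lem:mid}(a) gives $f_1>0$ and $f_{M-1}<1$. If $0<f_j<1$, then $R=1$ on $L_j$, which Lemma~\ref{lem:one}(a) excludes for $1\le j\le M-1$. Thus $f=\one[L_0\cup\dots\cup L_j]$ for some $1\le j\le M-2$. For $M=3$ this is the test above. For $M\ge4$ it is excluded by Lemma~\ref{lem:one}(b).

\emph{At least two votes.} Put $S=\sum_\tau\mu_\tau$ and $S'=\sum_\tau\mu_\tau t^{n\iota_\tau}$. For $0\le k\le n$, the profile with $k$ votes $[1,\dots,M,a]$ and $n-k$ votes $[a,1,\dots,M]$ has $R=t^kS$. After the relabeling $b\mapsto M+1-b$ it has $R=t^kS'$. Lemma~\ref{lem:mid}(b) says that $S<1<t^nS'$, so \eqref{eq:orbit} gives $t^nS\ge1$. Let $k$ be the largest integer with $t^kS<1$. Then $0\le k\le n-1$, and by \eqref{eq:orbit},
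\begin{equation}\label{eq:sand}
t^kS'\le1\le t^{k+1}S .
\end{equation}
From \eqref{eq:Q},
\[
e_\tau(Q_{k,1})-(k+1)=(n-1)\iota_\tau-\one[\tau_1\ne1],\qquad
(k+n\iota_\tau)-e_\tau(Q'_{k,1})=(n-1)\iota_\tau-\one[\tau_1=M].
\]
The second quantity is at least the first. The first is nonnegative, and it vanishes only if $\tau=\id$, or if $n=2$ and $\tau=\sigma$. If it is positive for some $\tau$ in the support, then
\[
R(Q'_{k,1})<t^kS'\le1\le t^{k+1}S<R(Q_{k,1}),
\]
which violates \eqref{eq:orbit}. By Lemma~\ref{lem:mid}(c), we conclude that $n=2$ and that $R$ has the form \eqref{eq:r} with $v>0$. In particular, the theorem is proved for $n\ge3$.

\emph{Two votes and $M\ge3$.} Now $k\in\{0,1\}$, and \eqref{eq:sand} reads
\begin{equation}\label{eq:sand2}
r(k,k+2)\le1\le r(k+1,k+1).
\end{equation}
Relabeling an ordered pair of rivals $(b,c)$ as $(1,2)$ gives $R$ the value $r(x_b,x_c+P(c\succ b))$. We use two profiles. In both, the second vote ranks $a$ first if $k=0$ and last if $k=1$.

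In the first profile, the first vote is $[1,2,a,3,\dots,M]$, and the second lists the rivals in decreasing order. The pair $(1,2)$ gives $r(k+1,k+2)>1$, and the pair $(3,1)$ gives $r(k,k+2)$. By \eqref{eq:orbit} and \eqref{eq:sand2}, $r(k,k+2)=1$.

In the second profile, the first vote is $[1,a,2,\dots,M]$, and the second lists the rivals in increasing order. The pair $(2,3)$ gives $r(k,k)<1$, and the pair $(2,1)$ gives $r(k,k+3)>1$. This violates \eqref{eq:orbit}.

The remaining case $M=n=2$ is a finite calculation that yields (c). It is carried out in the appendix.
\end{proof}

\begin{ex}
In Example~\ref{ex:panel}, a UMP winner test for the null hypothesis ``$a$ does not win'' exists exactly when $\alpha\le(4/15)^7\approx9.6\cdot10^{-5}$ or $\alpha\ge1-(2/15)^7$. So the chair has no UMP test at the $5\%$ level in this direction either.
\end{ex}

\section{UMP TESTS FOR CONDORCET}

For the winner test against the complementary null hypothesis, \citet[Theorem 8]{Xia20} gives a UMP test at every level. We therefore consider only non-winner tests. Under every parameter in $H_0$, the counts $x_b$ are independent $\mathrm{Bin}(n,p)$ variables, where $p=\varphi/(1+\varphi)$. This allows an exact answer for every $H_1$.

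\begin{thm}[\bf Characterization of levels for Condorcet]\label{thm:con}
Let $n\ge2$. A level-$\alpha$ UMP non-winner test against $H_1$ exists if and only if one of the following holds.
\begin{itemize}
\item[(a)] $|\mf|=1$.
\item[(b)] $|\mf|\ge2$, and $\alpha\le p^{n|U|}(1+n|D|/\varphi)$ or $\alpha\ge1-(1-p)^{n|U|}(1+n|D|\varphi)$.
\item[(c)] $n=2$, $\mf=\{B,B\cup\{c\}\}$ is an adjacent pair, and $\alpha=\Pr(N>k)+\theta\Pr(N=k)$ for some integer $0<k<2|B|$ and some $\theta\in[p^2,\,2p-p^2]$. Here $N\sim\mathrm{Bin}(2|B|,p)$.
\end{itemize}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:crit} we may assume $|\mf|\ge2$. A test that depends only on the counts has the same rejection probability throughout $H_0$. It is therefore UMP at that level as soon as it satisfies (ii).

The two bounds in (b) are the null probabilities of $\mathcal E^-$ and of the complement of $\mathcal E^+$. So cases (A) and (B) of Lemma~\ref{lem:struct} imply (b). Conversely, the tests
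\[
\gamma\one[x_U=n|U|],\quad(1-\gamma)\one[x_U=n|U|]+\gamma\one[\mathcal E^-],\quad
1-\gamma\one[x_U=0],\quad1-(1-\gamma)\one[x_U=0]-\gamma\one[\mathcal E^+]
\]
satisfy (ii) and cover all levels in (b).

In case (C), put $k=k_B$. Condition (ii), with thresholds $k$ and $k+1$, says exactly that
\[
f=1\text{ on }\{x_B>k\}\cup\{x_B=k,\ x_c=2\},\qquad f=0\text{ on }\{x_B<k\}\cup\{x_B=k,\ x_c=0\}.
\]
On $\{x_B=k,\ x_c=1\}$ the test is unrestricted. Its level therefore has the form in (c), and constant values on this last set attain all such levels.
\end{proof}

\begin{ex}
Let $n=7$, $\varphi=1/2$ and $\mf=\{\{1\},\{1,2\}\}$. Then $U=\{1,2\}$ and $D=\{2\}$. A UMP test exists exactly when $\alpha\le15\cdot3^{-14}\approx3.1\cdot10^{-6}$ or $\alpha\ge1-\frac92(2/3)^{14}\approx0.985$.
\end{ex}

\section{DISCUSSION: DISPERSION CLOSE TO ONE}

For one Mallows vote and $m\ge4$, Theorem 4 of \citet{Xia20} states that some level has no UMP winner test when $\varphi<1/m$. Theorem 5 of that paper states that every level has one when $\varphi$ is close enough to $1$. Our Theorem~\ref{thm:win} extends the first statement to all $\varphi$, and so it contradicts the second.

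The discrepancy comes from one step. The proof of that Theorem 5 seeks a least favorable distribution by solving a linear system, which in our notation asks for a mixture ratio that is constant on a layer. The proof infers that the solution tends to the all-ones vector as $\varphi\to1$, and hence is positive. However, the coefficient matrix tends to the all-ones matrix, which is singular, so the inference is not valid. By Lemma~\ref{lem:one}(a), the system has no nonnegative solution on any of the layers $L_1,\dots,L_{M-1}$, for any $\varphi\in(0,1)$. The justification of the Borda rule in Section 6 of that paper does not use this theorem and is unaffected.

\section{FUTURE WORK}

For Mallows non-winner tests with a general $H_1$, Theorem~\ref{thm:non} does not decide existence in the two exponentially short ranges $(\alpha_-,\delta_-]$ and $[\delta_+,\alpha_+)$. Parts (b) and (c) show that the answer there depends on $H_1$. Is there a closed form? Adjacent pairs with $n=2$ under Mallows' model, and Theorem~\ref{thm:sym} with $n\le3$, also remain to be classified. Finally, when no UMP test exists, how close can a single test come to the best attainable power at all parameters?

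\begin{thebibliography}{9}
\bibitem[Busa-Fekete et~al.(2021)]{BFSZ}
R.~Busa-Fekete, D.~Fotakis, B.~Sz\"or\'enyi and M.~Zampetakis. Identity testing for Mallows model. In \emph{Advances in Neural Information Processing Systems}, 2021.
\bibitem[Hung and Fithian(2019)]{HF}
K.~Hung and W.~Fithian. Rank verification for exponential families. \emph{Annals of Statistics}, 47(2):758--782, 2019.
\bibitem[Lehmann and Romano(2005)]{LR}
E.~L. Lehmann and J.~P. Romano. \emph{Testing Statistical Hypotheses}. Springer, third edition, 2005.
\bibitem[Mallows(1957)]{Mallows}
C.~L. Mallows. Non-null ranking models.~I. \emph{Biometrika}, 44:114--130, 1957.
\bibitem[Xia(2020)]{Xia20}
L.~Xia. Optimal statistical hypothesis testing for social choice. In \emph{Proceedings of UAI}, PMLR 124:570--579, 2020. arXiv:2006.11362.
\end{thebibliography}

\section{Appendix: Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:one}]
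(a) Suppose that $R$ is constant on $L_j$. Since $M\ge3$, at least two rivals lie on the same side of $a$. So for any rivals $b<c$, some vote in $L_j$ has $b$ immediately above $c$. Exchanging them raises $e_\tau$ by one if $c\succ_\tau b$, and leaves it unchanged otherwise. Hence no $\tau$ in the support has $c\succ_\tau b$. The support is therefore $\{\id\}$, and $R=\mu t^{x_1}$. This is not constant on $L_j$, because rival $1$ can lie on either side of $a$.

(b) Suppose that $R\le1$ on $L_j$ and $R\ge1$ on $L_{j+1}$. We show that $M$ is last in every $\tau$ in the support, and then apply (a).

First let $j\le M-3$. Split the list $3,\dots,M-1$ as $X,d,Y$, where $X$ has $j-1$ entries and $d$ is a single rival. The lists $X$ and $Y$ may be empty. Define four votes:
\[
\begin{array}{ll}
V=[X,d,a,M,Y,2,1]\in L_j,\qquad&V'=[X,d,M,a,Y,1,2]\in L_{j+1},\\[2pt]
W=[M,X,a,d,Y,2,1]\in L_j,&W'=[X,2,d,a,Y,1,M]\in L_{j+1}.
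\end{array}
\]
Fix $\tau$, and write $e=e_\tau$, $\chi_b=\one[\tau_1=b]$ and $i=\one[2\succ_\tau1]$. Put
\[
g_1=\#\{b\in X\cup\{d\}:M\succ_\tau b\},\quad
g_2=\#\{b\in Y\cup\{1,2\}:M\succ_\tau b\},\quad
g_3=\#\{b\in Y\cup\{d\}:b\succ_\tau2\}.
\]
Note that $g_1+g_2=0$ exactly when $M$ is last in $\tau$. Comparing each vote with $V$ gives
\[
e(V')=e(V)+\chi_M-i,\qquad e(W)=e(V)+\chi_M-\chi_d+g_1,\qquad e(W')=e(V)+\chi_2-g_2-g_3 .
\]
We match the two numbers $e(V)+1,\ e(W)$ with the two numbers $e(V')+1,\ e(W')$.
\begin{itemize}
\item If $\tau_1\notin\{2,M\}$, then $e(V)+1\ge e(V')+1$. Since $g_3\ge\chi_d$, also $e(W)-e(W')\ge g_1+g_2$.
\item If $\tau_1=2$, then $i=1$ and $g_3=0$. So $e(W)-(e(V')+1)=g_1$ and $(e(V)+1)-e(W')=g_2$.
\item If $\tau_1=M$, then $g_1\ge1$. So $e(W)-(e(V')+1)=g_1-1+i\ge0$, and $(e(V)+1)-e(W')>0$.
\end{itemize}
In every case both differences are nonnegative, and at least one is positive unless $M$ is last in $\tau$. Exponentiating with base $t$ and summing with the weights $\mu_\tau$ gives
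\[
t+1\ \ge\ tR(V)+R(W)\ \ge\ tR(V')+R(W')\ \ge\ t+1 .
\]
Equality must hold throughout, so $M$ is last in every $\tau$ in the support.

Now let $j=M-2$. Take the four votes constructed for $j=1$, and turn each upside down, which we denote by a bar. Then $\bar V,\bar W\in L_{j+1}$ and $\bar V',\bar W'\in L_j$. For every vote $Z$ we have $e_\tau(\bar Z)=1+\iota_\tau-e_\tau(Z)$. The same matching therefore gives
\[
t^{-1}+1\ \le\ t^{-1}R(\bar V)+R(\bar W)\ \le\ t^{-1}R(\bar V')+R(\bar W')\ \le\ t^{-1}+1 ,
\]
with the same conclusion.

In both cases $R$ does not depend on the position of $M$ in the vote. It thus defines a mixture ratio $\tilde R$ for the $M-1\ge3$ other rivals. Take a vote on these rivals and $a$, with $j$ rivals above $a$. Inserting $M$ at the bottom gives a vote in $L_j$, and inserting it at the top gives a vote in $L_{j+1}$. So $\tilde R=1$ on its entire $j$-th layer. Since $1\le j\le(M-1)-1$, this contradicts (a).
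\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:win} for $(m,n)=(3,2)$]
We have shown that $R$ has the form \eqref{eq:r} with $v>0$, and that \eqref{eq:sand2} holds with $k\in\{0,1\}$. The inequality $r(k,k+2)\le r(k+1,k+1)$ is equivalent to $u\ge vt$. So $r$ increases strictly in both arguments.

Up to relabeling, $x_1\ge x_2$. Put $y=P(2\succ1)$. At least $x_1-x_2$ votes equal $[1,a,2]$, so $0\le y\le2-(x_1-x_2)$. With $\rho$ exchanging the two rivals, $R(\rho P)=r(x_2,x_1+2-y)$. The possibilities are as follows.
\[
\begin{array}{c|c|c|c|c}
\text{row}&(x_1,x_2)&y&R(P)&R(\rho P)\\\hline
1&(0,0)&0,1,2&r(0,y)&r(0,2-y)\\
2&(1,0)&0&r(1,0)&r(0,3)\\
3&(1,0)&1&r(1,1)&r(0,2)\\
4&(1,1)&0,1,2&r(1,1+y)&r(1,3-y)\\
5&(2,0)&0&r(2,0)&r(0,4)\\
6&(2,1)&0&r(2,1)&r(1,4)\\
7&(2,1)&1&r(2,2)&r(1,3)\\
8&(2,2)&0,1,2&r(2,2+y)&r(2,4-y)
\end{array}
\]
A symmetric test is certified by $R$ exactly when both entries are at most $1$ wherever $f>0$, and both are at least $1$ wherever $f<1$.

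Under $[1,a,2]\in L_1$, the alternative $a$ is first with probability $\varphi/z_3$, and last with the same probability. So rows 1--3 have total probability $\eta$, and so do rows 6--8. Row 5 has probability $(1+\varphi^6)/(z_2z_3)^2$.

\emph{Case $k=0$.} Here $r(0,2)\le1\le r(1,1)$. Row 1 always has an entry at most $r(0,1)<1$, so $f=1$ there. We have $r(1,2)>1$ and $r(2,0)-r(1,1)=(t-1)(ut-v)>0$, so $f=0$ on rows 4--8.

By Lemma~\ref{lem:mid}(a), $f>0$ somewhere in row 2 or row 3. If this happens in row 2, then $r(0,2)<r(0,3)\le1$, so $f=1$ on row 3. If it happens in row 3, then $r(1,0)<r(1,1)\le1$, so $f=1$ on row 2. Thus $f=1$ on both rows, and $\alpha=\eta$.

Conversely, take $u/v=t^2+t$, scaled so that $r(1,1)=r(0,3)=1$. All entries in rows 1--3 are at most $1$, and all others are at least $1$. So this test is certified.

\emph{Case $k=1$.} Here $r(1,3)\le1\le r(2,2)$. Rows 1--4 always have an entry at most $r(1,2)<1$, so $f=1$ there. Row 8 always has an entry at least $r(2,3)>1$, so $f=0$ there.

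By Lemma~\ref{lem:mid}(a), $f<1$ somewhere in rows 5--7. If this happens in row 5 or row 6, then $r(2,2)>1$, so $f=0$ on row 7. If it happens in row 7, then $r(1,4)>r(1,3)\ge1$, so $f=0$ on row 6. Thus $f=0$ on rows 6 and 7, and $r(1,3)=1$.

Row 5 consists of one profile and its relabeling. Let $\gamma$ be the value of $f$ there. Then $\alpha$ is the second level in (c), and it remains to find the possible $\gamma$. With $\kappa=t+1+1/t$,
\[
r(2,0)-r(1,3)=vt(t-1)(u/v-\kappa),\qquad r(0,4)-r(1,3)=v(t-1)(t^3-u/v).
\]
So $\gamma<1$ requires $\kappa\le u/v\le t^3$, and $\gamma>0$ requires $t^3\le u/v\le\kappa$. The number $t^3-\kappa=(t+1)(t^3-t^2-1)/t$ has the sign of $1-\varphi^2-\varphi^6$. This gives the restrictions on $\gamma$ in (c).

Conversely, take $u/v=\kappa$, scaled so that $r(1,3)=r(2,0)=1$. All entries in rows 1--4 are at most $1$, all entries in rows 6--8 are at least $1$, and $r(0,4)-1$ has the sign of $t^3-\kappa$. So every $\gamma$ allowed in (c) gives a certified test.
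\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sym}]
Existence is in Lemma~\ref{lem:mid}. Suppose that a UMP test exists at a level $\beta_-<\alpha<\beta_+$, and let $R$ be as in that lemma. Since $H_0\ne L_M$, we have $\ell<M$.

We claim that for every $\tau$ and $0\le j<M$,
\[
\Delta:=|T_\tau\cap\{M-j,\dots,M\}|-|T_\tau\cap\{1,\dots,j\}|\le\iota_\tau .
\]
Cancel the rivals common to the two segments. This leaves an initial segment $F$ and a disjoint final segment $G$, with $|G|=|F|+1$ and $\Delta=|T_\tau\cap G|-|T_\tau\cap F|$. If some rival lies outside $G\cup T_\tau$, it forms an inversion of $\tau$ with each member of $T_\tau\cap G$. Then $\iota_\tau\ge|T_\tau\cap G|\ge\Delta$. Otherwise $F\subseteq T_\tau$, and $G\not\subseteq T_\tau$ because $\ell<M$. Then $\Delta\le0$. This proves the claim.

By \eqref{eq:Q} and the claim,
\[
e_\tau(Q_{k,j})-e_\tau(Q'_{k,j+1})=(n-2)\iota_\tau-\Delta\ge(n-3)\iota_\tau .
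\]
Since $n\ge4$, Lemma~\ref{lem:mid}(c) gives $R(Q'_{k,j+1})<R(Q_{k,j})$. Together with \eqref{eq:orbit}, this yields
\begin{equation}\label{eq:chain}
R(Q_{k,j})\le1\ \Longrightarrow\ R(Q'_{k,j+1})<1\ \Longrightarrow\ R(Q_{k,j+1})\le1 .
\end{equation}

By Lemma~\ref{lem:mid}(b), $n$ copies of $[a,1,\dots,M]$ have $R<1$. By \eqref{eq:orbit}, $n$ copies of $[a,M,\dots,1]$ have $R\le1$. The latter profile has exponents $n\iota_\tau\ge e_\tau(Q_{0,0})$, so $R(Q_{0,0})\le1$. By \eqref{eq:Q}, $R(Q_{k,M})=R(Q_{k+1,0})$ for $k\le n-2$. Iterating \eqref{eq:chain} therefore gives $R(Q'_{n-1,M})<1$.

The exponents of $Q'_{n-1,M}$ are $n\ell+\iota_\tau$, while those of $n$ copies of $[1,\dots,M,a]$ are $n\ell$. So the latter profile also has $R<1$. By \eqref{eq:orbit}, $n$ copies of $[M,\dots,1,a]$ have $R\le1$. This profile maximizes $R$, which contradicts Lemma~\ref{lem:mid}(b).
\end{proof}

\end{document}
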